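# Dimension-Free Superlinear Convergence of Newton's Method for Nondegenerate Least-Squares Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares semidefinite problem asks for the positive semidefinite $n\times n$ matrix nearest to a given one under $m$ linear constraints. Newton's method for its dual converges quadratically at a nondegenerate solution, but the constants depend on an eigenvalue gap that can be arbitrarily small. In this paper, we determine the rate that holds for all $n$ and all gaps. If the Newton matrices have condition bound $\kappa$ on the initial level set, Newton's method with line search converges superlinearly at a rate that depends only on $m$ and $\kappa$. For fixed $\kappa\ge2$, its worst-case number of steps to reduce the error by the factor $e^{-L}$ is of exact order $L/\log(2+L/m)$. The upper bound extends to Hilbert–Schmidt operators and to matrix-valued $L_2$ functions. Its basis is a dimension-free form of the semismoothness of the projection onto the positive semidefinite cone. Under a similar nondegeneracy condition, a randomized variant converges almost quadratically for most right-hand sides, again with constants independent of $n$.

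**AMS subject classifications.** 49M15, 90C22, 90C25, 47A55

## 1 Introduction

Given a symmetric matrix $G\in\mathcal S^n$, a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $b\in\mathbb R^m$, the least-squares semidefinite problem is

$$\min\ \tfrac12\|X-G\|^2\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Higham's nearest correlation matrix problem [11] is the case of a unit diagonal. Covariance calibration [3, 14] gives instances in which $m$ is much smaller than $n$.

Let $X_+$ denote the projection of $X$ onto the positive semidefinite cone. The dual of (1) is the case $\alpha=0$ of

$$\min_y\ \theta(y):=\tfrac12\|C(y)_+\|^2+\tfrac\alpha2\|y\|^2-\langle b,y\rangle,\qquad C(y):=G+\mathcal A^*y. \tag{2}$$

The case $\alpha>0$ arises when the constraint is replaced by the penalty $\|\mathcal AX-b\|^2/(2\alpha)$. In both cases a minimizer $y^*$ gives the primal solution $C(y^*)_+$.

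Qi and Sun [19] proved that Newton's method for (2) converges quadratically on the nearest correlation matrix problem. They combined the nonsingularity of the Newton matrices with the strong semismoothness of $X\mapsto X_+$ [23] and the theory of [20]. This is an asymptotic result for one fixed problem. The semismoothness constant grows like the reciprocal of the smallest nonzero eigenvalue modulus of $C(y^*)$, and a large matrix can have eigenvalues of every order of magnitude.

Their work was motivated by convex best interpolation [6], a problem of the same form over the nonnegative cone of $L_2[0,1]$. There Newton's method is superlinear without any gap, but the analysis is pointwise and does not carry over to matrices. This raises the question of how fast Newton's method converges when $n$ is arbitrary or infinite.

Scale $y$ so that $\|\mathcal A\|^2+\alpha\le1$, and suppose that the Newton matrices are at least $I/\kappa$ on the initial level set. We prove the following.

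(a) The projection is semismooth uniformly in $n$ and in the base point. Along an $m$-dimensional space of perturbations, its relative linearization error exceeds $\delta$ on only $O(m\delta^{-2}\log(2/\delta))$ dyadic scales (Theorem 3.5). This needs no nondegeneracy and is sharp up to the logarithm.

(b) With a fixed line search parameter and $D=O(m\kappa^5\log2\kappa)$, the Newton iterates satisfy
$$\|y^k-y^*\|\le\sqrt\kappa\,\Big(\frac{eD}k\log\frac{ek}D\Big)^{k/2}\|y^0-y^*\|,\qquad k\ge D. \tag{3}$$
For a compact $\mathcal A$ of infinite rank, there is a superlinear rate that depends only on $\kappa$ and the singular values of $\mathcal A$ (Theorem 4.2).

(c) For bounded $\kappa$, the resulting iteration count is exact up to a constant factor (Theorem 6.1). If $m$ is also bounded, no deterministic method that uses local information on $\theta$ does better (Theorem 6.2). The dependence on $m$ cannot be removed, even for correlation matrices (Proposition 6.3).

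(d) If the bound $I/\kappa$ holds on a ball and $b$ is random, a randomized variant needs only $O(\log\log(1/\varepsilon))$ steps after an initial phase whose length is independent of $n$ (Theorem 5.1).

Recent work has weakened the nondegeneracy needed for fast local convergence [2, 5, 9], but the rates there are again asymptotic for a fixed problem. The smoothing Newton method of [4] has a global bound of order $\sqrt n\log(1/\varepsilon)$. For scalar constraints in function spaces, superlinear convergence is usually derived from a gap between two $L_p$ norms [12]. The mesh independence theorem of [13] gives a common local linear rate under strict complementarity. Bounds shaped like (3) are known for quasi-Newton methods on smooth functions [22] and for Newton's method in one-dimensional fractional programming [21]. We know of no earlier superlinear bound for (2) that is uniform in $n$.

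Section 2 fixes the setting. Sections 3 and 4 prove (a) and (b). Section 5 gives applications and proves (d), and Section 6 proves (c).

We write $X_-=(-X)_+$ and $|X|=X_++X_-$. The operator norm is $\|\cdot\|_2$. The letter $c$ denotes positive absolute constants, which may change from line to line.

## 2 Preliminaries

In this section, we describe a setting that contains both matrices and functions, and we define the Newton matrices.

Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on a real separable Hilbert space. Let $\mathcal X=L_2(\Omega;\mathcal S)$ for a $\sigma$-finite measure space $\Omega$, with $X_+$ taken pointwise. Matrices are the case where $\Omega$ is a point and $\mathcal S=\mathcal S^n$.

In (2) we allow any $G\in\mathcal X$ and any compact linear map $\mathcal A$ from $\mathcal X$ to a Hilbert space $\mathcal Y$, with $\alpha\ge0$ and $\|\mathcal A\|^2+\alpha\le1$. Let $m(\tau)$ be the number of singular values of $\mathcal A$ larger than $\tau$. If $\mathcal Y=\mathbb R^m$, then $m(\tau)\le m$.

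We use five standard facts.

- The maps $X\mapsto X_\pm$ are nonexpansive in $\|\cdot\|$.
- If $A,B\succeq0$ and $AB=0$, then $(A-B)_+=A$ and $(A-B)_-=B$.
- If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$ [18].
- If $A^TA\preceq\delta^2B^TB$, then $A=TB$ for some $T$ with $\|T\|_2\le\delta$ [7].
- For $A_i\in\mathcal S$, the Cauchy–Schwarz inequality gives $(\sum h_iA_i)^2\preceq\|h\|^2\sum A_i^2$.

Let $Y\in\mathcal S$ have eigenvalues $\mu_i$, and write operators as matrices in an eigenbasis of $Y$. Let $\mathcal W(Y)$ be the set of linear maps on $\mathcal S$ that multiply the $(i,j)$ entry by

$$M_{ij}=\frac{\mu_i^++\mu_j^+}{|\mu_i|+|\mu_j|}\qquad\text{if }(\mu_i,\mu_j)\ne(0,0), \tag{4}$$

and act on the remaining block as a self-adjoint map between $0$ and the identity. Every $W\in\mathcal W(Y)$ satisfies $0\preceq W\preceq I$. We call $W$ *canonical* if it vanishes on the remaining block. This is the choice implemented in [19]. For matrices, $\mathcal W(Y)$ contains the generalized Jacobian of the projection at $Y$ [17]. For $Y\in\mathcal X$, the elements of $\mathcal W(Y)$ are the measurable pointwise selections.

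The function $\theta$ is convex, and $\nabla\theta(y)=\mathcal AC(y)_++\alpha y-b$ is $1$-Lipschitz. The Newton matrices at $y$ are the elements of

$$\mathcal V(y):=\{\mathcal AW\mathcal A^*+\alpha I:\ W\in\mathcal W(C(y))\}.$$

They satisfy $0\preceq V\preceq I$. Our nondegeneracy condition is the following.

**Assumption 2.1** *The function $\theta$ has a minimizer $y^*$, and there is $\kappa\ge1$ such that $V\succeq I/\kappa$ whenever $V\in\mathcal V(y)$ and $\theta(y)\le\theta(y^0)$.*

If $\alpha>0$, this holds for every $y^0$ with $\kappa=1/\alpha$.

## 3 Uniform semismoothness

In this section, we bound the linearization error of the projection without using an eigenvalue gap.

Complementary pairs $(A,B)$ are preserved by the maps $(A,B)\mapsto(gAg^T,g^{-T}Bg^{-1})$. This symmetry is familiar from the scaling of interior-point methods [16]. Differentiating it leads us to define, for $Z\in\mathcal S$ and a bounded operator $K$,

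$$\mathcal P_ZK:=KZ_++Z_+K^T,\qquad \mathcal D_ZK:=\mathcal P_ZK+K^TZ_-+Z_-K.$$

As functions of $Z$, these have Lipschitz constants $2\|K\|_2$ and $4\|K\|_2$.

**Lemma 3.1** *For $Y,Z\in\mathcal S$, $W\in\mathcal W(Y)$ and bounded $K$,*
$$\|W\mathcal D_ZK-\mathcal P_ZK\|\le6\|K\|_2\|Y-Z\|.$$

**Proof.** In an eigenbasis of $Y$,
$$(\mathcal P_YK)_{ij}=K_{ij}\mu_j^++K_{ji}\mu_i^+,\qquad(\mathcal D_YK)_{ij}=K_{ij}(\mu_j^++\mu_i^-)+K_{ji}(\mu_i^++\mu_j^-).$$
Both entries vanish if $\mu_i=\mu_j=0$. They agree if $\mu_i,\mu_j\ge0$, and the first vanishes if $\mu_i,\mu_j\le0$. If $\mu_i>0>\mu_j$, they equal $K_{ji}\mu_i$ and $K_{ji}(\mu_i+|\mu_j|)$. Hence $W\mathcal D_YK=\mathcal P_YK$ by (4), and the Lipschitz bounds give the result. □

The next lemma represents a perturbation that is small relative to $X$ by a $K$ of small operator norm. All projectors below are orthogonal.

**Lemma 3.2** *Let $X,H\in\mathcal S$, let $P$ be a projector and let $Q=I-P$. Suppose that $QH^2Q\preceq\delta^2QX^2Q$, and put $\xi=\|XP\|$. Then there is $K$ with $\|K\|_2\le3\delta/2$ such that*
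$$\|H-PHP-\mathcal D_XK\|\le15\delta\xi,\qquad\|KX\|,\ \|K^TX\|\le2\|H\|+5\delta\xi.$$

**Proof.** Let $X_0=QXQ$, so that $\|X-X_0\|\le2\xi$.

Write $HQ=TXQ$ with $\|T\|_2\le\delta$. Put $T_1=PTQ$ and $K_1=T_1-T_1^T$. Then $\|K_1\|_2\le\delta$ and
$$\mathcal D_{X_0}K_1=T_1X_0+X_0T_1^T,\qquad K_1X_0=T_1X_0=PHQ-PTPXQ.$$
The last term has norm at most $\delta\xi$.

Next let $R=(QX^2Q)^{1/2}$. Since $(QHQ)^2\preceq\delta^2R^2$, we have $\pm QHQ\preceq\delta R$. The weakly convergent integral
$$K_2=\int_0^\infty e^{-tR}\,QHQ\,e^{-tR}\,dt$$
therefore satisfies $\pm K_2\preceq(\delta/2)I$. In an eigenbasis of $R$ with eigenvalues $r_i$, its entries are $(QHQ)_{ij}/(r_i+r_j)$, with $0/0=0$. Thus $K_2R+RK_2=QHQ$ and $\|K_2R\|\le\|H\|$.

Since $R^2-X_0^2=QXPXQ\succeq0$, we have $R\succeq|X_0|$, and so
$$\|R-|X_0|\|^2\le\operatorname{tr}\big[(R-|X_0|)(R+|X_0|)\big]=\operatorname{tr}(R^2-X_0^2)\le\xi^2.$$
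Hence $\mathcal D_{X_0}K_2=K_2|X_0|+|X_0|K_2$ is within $\delta\xi$ of $QHQ$, and $\|K_2X_0\|\le\|H\|+\delta\xi/2$.

Take $K=K_1+K_2$. Then $\|H-PHP-\mathcal D_{X_0}K\|\le3\delta\xi$, and $\|KX_0\|,\|K^TX_0\|\le2\|H\|+2\delta\xi$. Replacing $X_0$ by $X$ adds at most $12\delta\xi$ and $3\delta\xi$, respectively. □

**Proposition 3.3** *Let $X,H,Z\in\mathcal S$ and $0<\delta\le1/4$. Let $P'$ and $P$ be projectors, and suppose that $Q=I-P$ satisfies $QH^2Q\preceq\delta^2QX^2Q$. Put*
$$\epsilon=\delta\|H\|+\|Z\|+\|XP'\|+\delta\|XP\|+\|H(P-P')\|.$$
*Then, for all $W\in\mathcal W(X+H+Z)$ and $t\in[0,1]$,*
$$\|(X+t(H+Z))_+-X_+-tW(H+Z)\|\le c\epsilon.$$

**Proof.** Write $U\approx U'$ if $\|U-U'\|\le c\epsilon$. Let
$$X_1=(I-P')X(I-P'),\quad A=(X_1)_+,\quad B=(X_1)_-,\quad N=P'HP',$$
and let $K$ be given by Lemma 3.2. Since $X\approx X_1$ and $PHP\approx N$, that lemma gives
$$H\approx N+\mathcal D_{X_1}K,\qquad\delta\big(\|N\|+\|KA\|+\|K^TB\|\big)\le c\epsilon. \tag{5}$$

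We first approximate the projection. Let $g=I+tK$. As $\|K\|_2\le3/8$, both $g$ and $g^{-1}$ are within $3\delta$ of $I$ in operator norm. Define
$$U_t=g(A+tN_+)g^T,\qquad U_t'=g^{-T}(B+tN_-)g^{-1},\qquad Y_t=U_t-U_t'.$$
Since $NX_1=0$, we have $U_tU_t'=0$. Hence $(Y_t)_+=U_t$ and $(Y_t)_-=U_t'$.

Put $J=tK^TB$. From $g^{-1}=I-tKg^{-1}$ we obtain
$$g^{-T}Bg^{-1}=B-g^{-T}J-J^Tg^{-1}+tg^{-T}JKg^{-1}.$$
Also $gAg^T=A+t\mathcal P_{X_1}K+t^2KAK^T$. The second part of (5) now yields
$$U_t\approx A+tN_++t\mathcal P_{X_1}K,\qquad U_t'\approx B+tN_--J-J^T.$$
Thus $Y_t\approx X_1+t(N+\mathcal D_{X_1}K)\approx X+t(H+Z)$. By nonexpansiveness,
$$(X+t(H+Z))_+-X_+\approx t(N_++\mathcal P_{X_1}K). \tag{6}$$

We next approximate $W(H+Z)$. Let $Y=X+H+Z$. Since $\delta\|Y-X_1\|\le c\epsilon$, Lemma 3.1 gives $W\mathcal D_{X_1}K\approx\mathcal P_{X_1}K$.

Take $t=1$ and $K'=\frac12g\operatorname{sign}(N)g^{-1}$, with $\operatorname{sign}(0)=0$. Then $\|K'\|_2\le2$. Because $\operatorname{sign}(N)$ annihilates $A$ and $B$,
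$$\mathcal P_{Y_1}K'=gN_+g^T\approx N_+,\qquad\mathcal D_{Y_1}K'=gN_+g^T-g^{-T}N_-g^{-1}\approx N.$$
As $Y\approx Y_1$, Lemma 3.1 gives $WN\approx N_+$. By (5), $W(H+Z)\approx N_++\mathcal P_{X_1}K$. Comparing this with (6) completes the proof. □

We choose the projectors from a family that does not depend on the particular $H$. Its members need not commute, but they have a monotonicity property.

**Lemma 3.4** *Let $X\in\mathcal S$, and let $S\succeq0$ have finite trace. For $j\in\mathbb Z$, let $P_j$ be the projector onto the positive spectral subspace of $D_j=4^jS-X^2$. Put $\nu_j=\operatorname{tr}(SP_j)$ and $x_j=2^{-j}\|XP_j\|$. Then*
$$\operatorname{tr}\big[S(P_k-P_j)^2\big]\le\nu_k-\nu_j\quad(j<k),\qquad\sum_{j\in\mathbb Z}x_j^2\le\tfrac43\operatorname{tr}S.$$

**Proof.** Expand the square and use $P_k(D_k)_+=(D_k)_+$ and $P_k(D_k)_-=0$. This gives, for any $j$ and $k$,
$$\operatorname{tr}\big[(P_k-P_j)^2|D_k|\big]=\operatorname{tr}\big[(P_k-P_j)D_k\big]. \tag{7}$$
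For $j<k$, add the same identity with $j$ and $k$ exchanged. The right side becomes $(4^k-4^j)(\nu_k-\nu_j)$. Since $|D_k|+|D_j|\succeq D_k-D_j=(4^k-4^j)S$, the first claim follows.

By (7), $\operatorname{tr}[(P_j-P_{j-1})D_j]\ge0$. This says that $x_j^2-x_{j-1}^2/4\le\nu_j-\nu_{j-1}$. Also $x_j^2\le\nu_j$, because $\operatorname{tr}(P_jD_j)\ge0$. Summing over $i<j\le k$ gives
$$\tfrac34\sum_{i<j\le k}x_j^2\le\nu_k-\nu_i+\tfrac14x_i^2\le\operatorname{tr}S.\qquad\square$$

For $X\in\mathcal X$ and $r>0$, define the relative linearization error at scale $r$ by
$$\omega(r):=\frac1r\sup\big\|(X+t\mathcal A^*h)_+-X_+-tW\mathcal A^*h\big\|.$$
The supremum is over $\|h\|\le r$, $t\in[0,1]$ and $W\in\mathcal W(X+\mathcal A^*h)$. The main result of this section follows.

**Theorem 3.5** *For every $X\in\mathcal X$, every compact $\mathcal A$ with $\|\mathcal A\|\le1$, and every $\delta\in(0,1]$,*
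$$\#\{j\in\mathbb Z:\ \omega(2^j)>\delta\}\le c\,m(\delta/c)\,\frac{\log(2/\delta)}{\delta^2}.$$
*In particular, $\omega(r)\to0$ as $r\to0$.*

**Proof.** Let $\tau=2^{-\ell}$ for an integer $\ell\ge2$, and let $q=m(\tau)$. Let $u_1,\dots,u_q\in\mathcal Y$ be orthonormal singular vectors for the singular values above $\tau$. Put $A_i=\mathcal A^*u_i$ and $S=\sum A_i^2$, so that $\int_\Omega\operatorname{tr}S\le q$. Apply Lemma 3.4 at each point of $\Omega$.

For $\|h\|\le2^j$, write $\mathcal A^*h=H+Z$ with $H=\sum\langle h,u_i\rangle A_i$. Then $\|H\|\le2^j$, $\|Z\|\le\tau2^j$ and $H^2\preceq4^jS$. With $P'=P_j$, $P=P_{j+\ell}$ and $Q=I-P$, we have pointwise
$$QH^2Q\preceq\tau^2QX^2Q,\qquad\|XP'\|=2^jx_j,\qquad\tau\|XP\|=2^jx_{j+\ell},$$
$$\|H(P-P')\|^2\le4^j(\nu_{j+\ell}-\nu_j).$$
Apply Proposition 3.3 with parameter $\tau$ and take $L_2$ norms. For an absolute constant $c_1\ge1$, we get
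$$\omega(2^j)\le c_1(\tau+e_j),\qquad e_j^2:=\int_\Omega\big(x_j^2+x_{j+\ell}^2+\nu_{j+\ell}-\nu_j\big).$$
The sequence $\nu_j$ is nondecreasing and lies in $[0,\operatorname{tr}S]$. Hence $\sum_je_j^2\le(\ell+3)q$ by Lemma 3.4.

Choose $\ell$ so that $\delta/(8c_1)<\tau\le\delta/(4c_1)$. Then $\omega(2^j)>\delta$ forces $e_j>\delta/(2c_1)$, which happens for at most $4c_1^2(\ell+3)q/\delta^2$ indices. The last statement follows because $r\omega(r)$ is nondecreasing. □

To see that the count is sharp up to the logarithm, let $m=1$ and $n=\delta^{-2}$. Take $\mathcal A^*h=\delta hI$ and $X=-\delta\operatorname{Diag}(1,2,\dots,2^{n-1})$. Then $\omega(2^j)\ge\delta/2$ for $1\le j\le n$. A direct sum of $m$ such examples, placed on disjoint ranges of scales, gives $m\delta^{-2}$ indices.

## 4 Newton's method

We now analyze the Newton-CG method with Armijo's line search. It is essentially Algorithm 5.1 of [19] with a different forcing sequence, and it does not require knowledge of $\kappa$.

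**Algorithm 4.1 (Newton's method)**

**Step 0.** Choose $y^0$ and $\sigma\in(0,1/4]$. Set $k=0$.

**Step 1.** Let $g=\nabla\theta(y^k)$ and select $V\in\mathcal V(y^k)$. Find $d$ such that
$$\|g+Vd\|\le\frac{\|g\|}{k+2},\qquad\langle g+Vd,d\rangle=0. \tag{8}$$

**Step 2.** Let $t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\theta(y^k+td)\le\theta(y^k)+\sigma t\langle g,d\rangle$.

**Step 3.** Set $y^{k+1}=y^k+td$, increase $k$ by one and return to Step 1.

The equality in (8) holds for the exact Newton direction. It also holds for every conjugate gradient iterate started at zero. Let $\Delta_k=\theta(y^k)-\theta(y^*)$.

**Theorem 4.2** *Under Assumption 2.1, $\Delta_{k+1}\le(1-\sigma/(3\kappa^2))\Delta_k$ for all $k$. Moreover, for every $\rho\in(0,1]$, the algorithm takes a unit step and achieves $\Delta_{k+1}\le\rho^2\Delta_k$ at all but at most*
$$\frac{c\kappa^5}\sigma\Big(1+m\Big(\frac\rho{c\kappa^{3/2}}\Big)\Big)\frac{\log(2\kappa/\rho)}{\rho^2} \tag{9}$$
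*iterations.*

**Proof.** We first check strong convexity on the initial level set. Let $z$ and $z+h$ lie in it, and let $\varphi(t)=\langle\nabla\theta(z+th),h\rangle$. Fix $t\in[0,1)$. By the last statement of Theorem 3.5,
$$\varphi(t+s)-\varphi(t)=s\langle h,Vh\rangle+o(s)\quad\text{as }s\downarrow0,\qquad V\in\mathcal V(z+(t+s)h).$$
Since $\varphi$ is Lipschitz, this gives $\varphi(1)-\varphi(0)\ge\|h\|^2/\kappa$. The iterates stay in the level set, so
$$\frac{\|y^k-y^*\|^2}{2\kappa}\le\Delta_k\le\min\Big\{\frac{\|y^k-y^*\|^2}2,\ \frac{\kappa\|g\|^2}2\Big\}. \tag{10}$$

By (8), $-\langle g,d\rangle=\langle d,Vd\rangle$. This quantity is at least $\|d\|^2/\kappa$ and at least $\|Vd\|^2\ge\|g\|^2/4$. Since $\nabla\theta$ is $1$-Lipschitz, the test in Step 2 holds whenever $t\le3/(2\kappa)$. So the accepted step has $t\ge3/(4\kappa)$, and
$$\Delta_k-\Delta_{k+1}\ge\frac{3\sigma\|g\|^2}{16\kappa}\ge\frac{\sigma\Delta_k}{3\kappa^2}.$$
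This proves the first claim.

For the second claim we may assume $\Delta_k>0$. Let $r=r_k$ be the least integer power of two with $r^2\ge2\kappa\Delta_k$, and put $h=y^k-y^*$. Then $\|g\|\le\|h\|\le r$ and $r^2\le8\kappa\Delta_k$.

Define $\omega$ at $X=C(y^*)$, and let $\delta=\rho/(56\kappa^{3/2})$. Call $k$ *good* if $\omega(r_k)\le\delta$ and $1/(k+2)\le\delta$. By the first claim, $r_k$ takes each value at most $5\kappa^2/\sigma$ times. Theorem 3.5 therefore bounds the number of indices that are not good by (9).

Let $k$ be good. Then
$$\|\nabla\theta(y^*+th)-tVh\|\le\delta r,\qquad0\le t\le1. \tag{11}$$
By (8) and (11), $u:=V(h+d)$ has norm at most $2\delta r$. Hence
$$\theta(y^k+d)-\theta(y^*)\le\tfrac12\|V^{-1}u\|^2\le16\kappa^3\delta^2\Delta_k\le\tfrac14\rho^2\Delta_k.$$

It remains to show that the unit step is accepted. The argument is a quantitative form of the one in [8]. Integrating (11) gives $\langle h,Vh\rangle\le2\Delta_k+2\delta r^2$. Since $d=V^{-1}u-h$,
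$$-\langle g,d\rangle=\langle h,Vh\rangle-2\langle h,u\rangle+\langle u,V^{-1}u\rangle\le2\Delta_k+7\delta r^2\le3\Delta_k.$$
The unit step decreases $\theta$ by at least $3\Delta_k/4$. As $\sigma\le1/4$, it passes the test. □

**Corollary 4.3** *Let Assumption 2.1 hold with $\mathcal Y=\mathbb R^m$. Then (3) holds with $D=c\sigma^{-1}m\kappa^5\log2\kappa$. For fixed $\kappa$ and $\sigma$ and any $L\ge1$, the error is reduced by the factor $e^{-L}$ within $O(L/\log(2+L/m))$ iterations.*

**Proof.** Let $k\ge D$ and $\Lambda=\log(ek/D)$. We may assume $\Delta_k>0$. Let $q_1\ge\dots\ge q_k$ be the ratios $(\Delta_{i+1}/\Delta_i)^{1/2}$, $0\le i<k$, in decreasing order.

Letting $\rho\uparrow q_j$ in (9) gives $j\le D\log(e/q_j)/q_j^2$. If $q_j^2\ge D/k$, this implies $q_j^2\le D\Lambda/j$. Otherwise the same bound is trivial. Therefore
$$\frac{\Delta_k}{\Delta_0}\le\frac{(D\Lambda)^k}{k!}\le\Big(\frac{eD\Lambda}k\Big)^k,$$
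and (10) gives (3). The iteration count follows from (3) when $L\ge m$, and from the linear rate when $L<m$. □

## 5 Extensions

### 5.1 Correlation matrices and variance constraints

Partition the indices into $m$ groups, and require the average diagonal entry in each group to be one. Singleton groups give the nearest correlation matrix problem.

Let $E_s$ be the coordinate projector of group $s$, of rank $n_s$. The constraints are $\langle A_s,X\rangle=\sqrt{n_s}$, where the matrices $A_s=E_s/\sqrt{n_s}$ are orthonormal. A dual solution $y^*$ exists because $X=I$ is feasible.

By (4), for $Y\ne0$ and $W\in\mathcal W(Y)$,
$$\langle H,WH\rangle\ge\operatorname{tr}(Y_+H^2)/\|Y\|_2.$$
This is a quantitative form of [19, Prop. 3.6]. If $\|y-y^*\|\le1/2$, then $\operatorname{tr}(C(y)_+A_s^2)\ge1/2$ for each $s$. Since $(\mathcal A^*h)^2=\sum h_s^2A_s^2$, it follows that $V\succeq I/\kappa$ on this ball, with
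$$\kappa=2\|C(y^*)\|_2+1.$$
By strong convexity, the ball contains the set $\{\theta-\theta(y^*)<1/(8\kappa)\}$. Corollary 4.3 therefore applies from every starting point in that set, whatever the group sizes.

### 5.2 Penalized problems and mesh independence

For $\alpha>0$, Theorem 4.2 holds for every $G$, $b$ and $y^0$. Compactness of $\mathcal A$ alone then gives $\Delta_{k+1}=o(\Delta_k)$.

Restricting $\mathcal A$ to step functions or to finite matrix sections does not increase its singular values. Neither does projecting $\mathcal Y$ onto a subspace. Thus the single bound (9) serves the continuous problem and all these discretizations, without strict complementarity.

### 5.3 Two-sided eigenvalue bounds

For matrices, the constraint $X\succeq0$ may be replaced by $aI\preceq X\preceq a'I$. In the dual gradient, $X_+$ is then replaced by $aI+(X-aI)_+-(X-a'I)_+$.

Let $W$ be the difference of the two corresponding canonical maps. Its multipliers are divided differences or one-sided derivatives of a nondecreasing $1$-Lipschitz function, so $0\preceq W\preceq I$. Applying Theorem 3.5 to both terms shows that Theorem 4.2 and Corollary 4.3 remain valid, with the same proofs.

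### 5.4 Random right-hand sides

Section 6 rules out a uniform quadratic rate. For most $b$, however, a nearly quadratic rate can be recovered by randomization.

Let $\mathcal Y=\mathbb R^m$. Given $y^k$ and $g=\nabla\theta(y^k)\ne0$, draw $z$ uniformly from the ball with center $y^k$ and radius $\|g\|$. The Hessian $\nabla^2\theta(z)$ exists almost surely. Let $y^{k+1}$ be whichever of
$$z-\nabla^2\theta(z)^{-1}\nabla\theta(z)\qquad\text{and}\qquad y^k-g \tag{12}$$
has the smaller value of $\theta$.

**Theorem 5.1** *Suppose that $V\succeq I/\kappa$ for all $V\in\mathcal V(y)$ with $\|y-y^0\|\le3R$. Let $b$ be uniformly distributed in the ball $\{b:\|\nabla\theta(y^0)\|\le R/\kappa\}$, and put $r_k=\|y^k-y^*\|/R$. Then $r_k^2\le(1-1/\kappa)^k$. For any $p\in(0,1)$, with probability at least $1-p$, every step of (12) satisfies*
$$r_{k+1}\le(2\kappa)^{cm}p^{-2}\,r_k^2\log^4(e/r_k).$$
*On this event, $r_k\le\varepsilon\le1/4$ after $O(\kappa m\log2\kappa+\kappa\log(1/p)+\log\log(1/\varepsilon))$ steps.*

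**Proof.** Scale $G$, $b$ and $y$ so that $R=1$, and let $B_s$ be the ball of radius $s$ about $y^0$. As in Theorem 4.2, $\theta$ is $(1/\kappa)$-strongly convex on $B_3$. Thus $y^*\in B_1$ and $\Delta_0\le1/(2\kappa)$. The gradient step multiplies $\Delta_k$ by at most $1-1/\kappa$. This gives the first claim and keeps every $z$ in $B_3$.

We use a case of Heinävaara's theorem [10]. For Hermitian matrices $Y$ and $H$, there is a positive measure $\mu$ on $\mathbb R^2$ such that
$$\operatorname{tr}(sY+tH)_+^2=\int(sv+tw)_+^2\,d\mu(v,w)\qquad\text{for all real }s,t.$$
Hence the second derivative of $t\mapsto\frac12\|(Y+tH)_+\|^2$ has total variation at most $\int w^2\,d\mu=\|H\|^2$. Every mollification $\tilde\theta$ of $\theta$ therefore satisfies
$$\int_{\mathbb R}|\partial_u^3\tilde\theta(y+tu)|\,dt\le1\qquad\text{for all }y\text{ and all unit vectors }u.$$
For general $\mathcal X$, this follows from Fatou's lemma, because finite sections and step functions approximate $\theta$ locally uniformly.

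Fubini's theorem and polarization give $\int_{B_3}\|\nabla^3\tilde\theta\|\le c^m\operatorname{vol}B_1$. Define
$$E(y,h)=\nabla\theta(y+h)-\nabla\theta(y)-\nabla^2\theta(y+h)h,$$
which does not depend on $b$. Applying Taylor's formula to $\tilde\theta$ and passing to the limit yields
$$\int_{B_1}\|E(y,h)\|\,dy\le c^m\|h\|^2\operatorname{vol}B_1,\qquad\|h\|\le2.$$

For $j\ge0$, let $a_j$ be the average of $\|E(y^*,h)\|$ over $\|h\|\le2^{1-j}$. The map $y^*\mapsto b$ is $1$-Lipschitz, so $y^*$ has density at most $\kappa^m/\operatorname{vol}B_1$. Hence $\mathbb Ea_j\le(c\kappa)^m4^{-j}$. By Markov's inequality, with probability at least $1-p/2$,
$$a_j\le4p^{-1}(j+1)^2(c\kappa)^m4^{-j}\qquad\text{for all }j.$$

Condition on $b$ and on the first $k$ steps, and choose $j$ with $2^{-j-1}<r_k\le2^{-j}$. Since $r_k/\kappa\le\|g\|\le r_k$, the conditional mean of $\|E(y^*,z-y^*)\|$ is at most $(4\kappa)^ma_j$. Thus, with probability at least $1-p/2$,
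$$\|E(y^*,z-y^*)\|\le4p^{-1}(k+1)^2(4\kappa)^ma_j\qquad\text{for all }k.$$

The Newton point in (12) is within $\kappa\|E(y^*,z-y^*)\|$ of $y^*$. By (10), $r_{k+1}$ is at most $\sqrt\kappa$ times this. Finally, $j+1\le2\log(e/r_k)$ and $k+1\le2\kappa\log(e/r_k)$, which gives the recursion. After $O(\kappa m\log2\kappa+\kappa\log(1/p))$ steps, the recursion implies $r_{k+1}\le r_k^{3/2}$, and the count follows. □

## 6 Lower bounds

Our first result matches the iteration count of Corollary 4.3. It uses a chain of hinge functions, a device that also appears in second-order oracle lower bounds [1].

**Theorem 6.1** *For all $m,k\ge1$, there is a problem (1) with diagonal data and a point $y^0$ with the following property. Assumption 2.1 holds with $\kappa=9/8$, and Algorithm 4.1 with exact Newton directions gives*
$$\|y^k-y^*\|\ge\Big(\frac{\min(m,k)}{128k}\Big)^k\|y^0-y^*\|.$$

**Proof.** We may assume $m\le k$, since further coordinates can be left uncoupled. Let $v_1=e_1$ and $v_j=(e_{j-1}+e_j)/\sqrt2$ for $2\le j\le m$, where the $e_j$ are the coordinate vectors. Then $\sum v_jv_j^T\preceq2I$.

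Let $a_0,\dots,a_{k-1}$ run through $v_1,\dots,v_m$ in order, using each at most $2k/m$ times. Then $a_i^Ta_{i+1}\ge1/2$. Put $w=m/(32k)$ and $\gamma_i=(w/4)^i$, and let
$$f(y)=\tfrac12\|y\|^2+\tfrac w2\sum_i(a_i^Ty-\gamma_i)_+^2,\qquad y^0=2a_0.$$
The minimizer is $0$, and all generalized Hessians lie between $I$ and $\frac98I$.

The initial level set lies in $\|y\|<3$. There $\frac12y_j^2$ differs from $\frac12(y_j+3)_+^2-3y_j$ by a constant. So on this set, $\frac89f$ agrees up to a constant with a function (2) that has $\alpha=0$, diagonal data and $\|\mathcal A\|\le1$.

Suppose that $a_i^Ty^i>\gamma_i$, and that $\|y^i\|<\gamma_s$ for all $s<i$. Both hold for $i=0$. The Newton point is
$$y^{i+1}=wV^{-1}\sum_{s\ge i}\tau_s\gamma_sa_s,\qquad V=I+w\sum_{s\ge i}\tau_sa_sa_s^T,$$
where $\tau_i=1$ and $\tau_s\in[0,1]$. Since $\|V^{-1}-I\|_2\le1/9$ and $\sum_{s>i}\gamma_s\le\gamma_i/127$, we have
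$$\|y^{i+1}-w\gamma_ia_i\|\le w\gamma_i/8.$$
Thus $\|y^{i+1}\|\le\gamma_i/28$ and $a_{i+1}^Ty^{i+1}\ge3w\gamma_i/8>\gamma_{i+1}$, so the induction continues.

The unit step is accepted. Indeed, it decreases $f$ by at least $0.49\|y^i\|^2$, while $-\langle\nabla f(y^i),d\rangle\le1.2\|y^i\|^2$. Finally, $\|y^k\|\ge\frac78w\gamma_{k-1}\ge(w/4)^k\|y^0\|$. □

A *local oracle* returns the restriction of $\theta$ to an arbitrarily small neighborhood of the query point. The next proof uses a resisting oracle in the sense of [15].

**Theorem 6.2** *Consider any deterministic method that makes $k$ calls to a local oracle. There is a problem (2) with $m=1$, $\alpha\ge1/2$ and $|y^*|\le1$ on which its output has error at least $(c/(k+1))^{k+1}$.*

**Proof.** Fix a $C^1$ piecewise quadratic function $\beta$ that is supported in $[-1,1]$ and satisfies $\beta(t)=t$ for $|t|\le1/2$. Let $B\ge1$ bound the total variation of $\beta''$, and let $w=1/(4B(k+1))$. Treat the output as one more query.

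Start with $f(y)=y^2/2$, $z=0$ and $\ell=1$. We maintain two properties: $f'(y)=y-z$ on $[z-\ell,z+\ell]$, and this interval contains no earlier query.

Given a query $q$, choose $s=\pm1$ such that $z'=z-sw\ell$ satisfies $|q-z'|\ge w\ell$. Add $sw\ell^2\beta((y-z)/\ell)$ to $f$, and answer the query using $\frac89f$. Then replace $(z,\ell)$ by $(z',w\ell/2)$. Both properties persist, and earlier answers remain valid. The final minimizer is at distance at least $w(w/2)^k$ from the output.

The upward jumps of the final $f''$ sum to at most $1/8$, and so do the downward jumps. Represent an upward jump of size $\gamma$ at $a$ by $\frac\gamma2(y-a)_+^2$, and a downward one by $\frac\gamma2(a-y)_+^2$. What remains is a quadratic with second derivative in $[7/8,1]$. Thus $\frac89f$ has the form (2) up to a bounded additive constant, with $\alpha\ge7/9$ and $\|\mathcal A\|^2+\alpha\le1$. One further diagonal entry of $G$, on which $\mathcal A$ vanishes, makes that constant independent of the queries. □

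For correlation matrices $m=n$, so (3) still involves $n$. This is unavoidable.

**Proposition 6.3** *Let $n\ge16$ be divisible by $8$. There is a nearest correlation matrix problem with $\|G\|_2=3$ and $y^*=0$, and a point $y^0$ satisfying Assumption 2.1 with $\kappa=7$, such that exact unit Newton steps with the canonical $W$ give*
$$\|y^k\|\ge\tfrac12\,100^{-k}\|y^0\|,\qquad0\le k<n/4.$$

**Proof.** Let $p=n/4$, and let $\gamma_i=\epsilon\,100^{-i}$ for a small $\epsilon>0$. Define four $p\times p$ matrices. The matrix $G_1$ has blocks $\begin{pmatrix}1&2\\2&1\end{pmatrix}$ on the index pairs $(1,2),(3,4),\dots$, and $G_2$ has the same blocks on $(2,3),\dots,(p,1)$. Let $G_3=I$ and $G_4=-\operatorname{Diag}\gamma$, where $\gamma=(\gamma_1,\dots,\gamma_p)$.

Let $U$ be a $4\times4$ orthogonal matrix with entries $\pm1/2$, and put
$$G=(U\otimes I)(G_1\oplus G_2\oplus G_3\oplus G_4)(U\otimes I)^T.$$
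For $y=(u,u,u,u)$, the diagonal of $C(y)_+$ consists of four copies of $\frac14\sum_s\operatorname{diag}(G_s+\operatorname{Diag}u)_+$. Its entries at $u=0$ equal $\frac14(\frac32+\frac32+1+0)=1$, so $y^*=0$. Section 5.1 gives Assumption 2.1 with $\kappa=7$ near $0$. The Newton steps preserve vectors of the form $(u,u,u,u)$.

By (4), each of the four parts of $4\nabla\theta(y)$ equals
$$Qu+(u-\gamma)_++O(\|u\|^2).$$
Here $Q$ has diagonal entries $9/4$ and entries $-1/8$ between cyclic neighbors, and the remainder is smooth. Let $T$ be the diagonal matrix indicating $u_i>\gamma_i$. Since $\|T\gamma\|\le\|u\|$, the Newton point is
$$u'=(Q+T)^{-1}T\gamma+O(\|u\|^2).$$
The matrix $(Q+T)^{-1}$ has norm at most $1/2$. Its Neumann series shows that it is entrywise nonnegative, with $(i+1,i)$ entry at least $\frac18(\frac4{13})^2>\frac1{85}$.

Suppose that $u_i>\gamma_i$ and $\|u\|<\gamma_{i-1}$, where $i<p$. Then, for small $\epsilon$,
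$$u'_{i+1}\ge\gamma_i/85-O(\gamma_i^2)>\gamma_{i+1},\qquad\|u'\|\le0.51\gamma_i+O(\gamma_i^2)<\gamma_i.$$
Induction from $u=2\gamma_1e_1$ proves the claim. □

## 7 Conclusion

For nondegenerate least-squares semidefinite problems, Newton's method converges superlinearly at a rate governed by the constraint operator and the condition bound. The matrix size and the eigenvalue gaps play no further role. For bounded condition number, the worst-case iteration count is $\Theta(L/\log(2+L/m))$.

Two quantitative questions remain open. The exponent in (3) is $k/2$, whereas the one in Theorem 6.1 is $k$. The factor $\kappa^5$ is also unlikely to be optimal. Because of these constants, our bounds do not account for the single-digit iteration counts reported in [19].
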